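# Sudoku Latin Square Sampling for Rare Events of Monotone Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of very small tail probabilities of a stochastically monotone Markov chain with real states, simulated by inversion. The transitions may depend on time, and no assumption is made on tails, smoothness or mixing. We simulate an array of $K$ sorted states whose weights are determined by their ranks. The array is advanced by Sudoku Latin square samples, with $\mathcal O(K)$ evaluations of the transition function per step and without an importance function. If $K\ge 1000(L+1)^2$, then at any step $n$ every tail probability not smaller than $2^{-L}$ is estimated without bias and with relative variance $\mathcal O(L^2\min\{K^{-1},nK^{-3/2}\})$. The constant is absolute, so the relative variance is bounded uniformly in the horizon. We also prove worst-case lower bounds for every algorithm, even adaptive or biased, that estimates all these probabilities from $K\ge L^2$ evaluations per step. For fixed $n\ge2$, the order $L^2K^{-3/2}$ is optimal. When $n$ exceeds a constant multiple of $K^2$, the order $L^2K^{-1}$ is optimal up to a factor $\log L$.

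## 1 Introduction

Let $\{X_n,n\ge0\}$ be a Markov chain with real states, and suppose that we want a probability $\gamma=\mathbb P(X_n\le h)$ that may be very small. It may be a ruin probability or, after reversing the order, the probability of a long queue. Standard Monte Carlo (MC) with $K$ independent paths has *relative variance* (variance divided by $\gamma^2$) equal to $(1-\gamma)/(\gamma K)$. This does not depend on $n$, but it decreases slowly with $K$, and it is large unless $K$ exceeds $1/\gamma$.

*Array methods* address the first defect. They sort $K$ copies of the chain at each step and advance them with evenly distributed points [17, 19]. With stratified points and under technical conditions, the variance is $\mathcal O(K^{-3/2})$ for fixed $n$ [19]. El Haddad, El Maalouf, Lécot and L'Ecuyer [8] obtained this rate for *Sudoku Latin square sampling* (SLSS). They also pointed out that SLSS uses each state exactly once, unlike their simple stratified scheme. For a monotone chain their bound is $\mathcal O(nK^{-3/2})$. Related results are the rate $o(K^{-1})$ for particle filters [9] and the fixed-horizon rate $\mathcal O(K^{-4/3})$ for one-dimensional Metropolis–Hastings chains [7]. These results concern the absolute error and give no useful guarantee for a rare event.

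*Splitting* and *importance sampling* address the second defect. In an idealized setting, splitting brings the product of work and relative variance down to order $\log^2(1/\gamma)$; see [18], where it is also combined with array methods. It needs an importance function, however, and a poor choice can be exponentially inefficient [6, 11]. Adaptive levels remove this need for certain time-homogeneous hitting problems in one dimension [4]. Heavy tails are treated by different constructions [2]. Non-asymptotic bounds for interacting particle estimators grow with the number of selection steps [3]. The quantile method of [24] selects particles according to their ranks, as ours does, but its error analysis was left open there.

There are also deterministic schemes that round a monotone function to a geometric grid at each step [12, 22]. Their rounding errors add up, so the size of the grid is proportional to $n$. For sums of independent fair two-valued variables, almost linear time has recently been reached by randomization [5], but that result does not cover general transitions.

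The aim of this paper is to show that stochastic monotonicity alone is enough to treat both defects, and to determine at what cost. We construct a weighted array of $K$ states for which

$$
\frac{\operatorname{Var}(\widehat\gamma)}{\gamma^2}\le 2400\,(L+1)^2\min\Big\{\frac1K,\frac{n}{K^{3/2}}\Big\} \tag{1}
$$

whenever $\gamma\ge2^{-L}$ and $K\ge1000(L+1)^2$. The method only evaluates inverse conditional distribution functions and compares states. It is not told $h$, $n$ or the future transitions, so one run serves all thresholds and all times. The second term in (1) is the rate of [8], now for the relative error. The first term is the MC rate with $1/\gamma$ replaced by a multiple of $L^2$. To our knowledge, no earlier method has a proved cost per step that is polynomial in $\log(1/\gamma)$ and independent of the horizon for all monotone chains.

Several ingredients are classical. Geometric grids are used in [12, 22], conservation of weight is the principle of the weighted ensemble method [1, 14], and stratified resampling of sorted particles is studied in [10, 16]. The new observation concerns their combination. Suppose that each state passes exactly its own weight to its successors, and that resampling always uses the same grid of ranks. A rearrangement inequality then bounds the resampling variance by the decrease of an entropy, and these decreases telescope over any number of steps.

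In Sect. 2 we describe the method, and in Sect. 3 we establish (1). In Sect. 4 we give two families of chains showing that the second term of (1) is optimal for fixed $n\ge2$, and that the first is optimal up to a factor $\log L$ for long horizons. The technical proofs are in Sect. 5, and Sect. 6 concludes.

## 2 Weighted Simulations of Monotone Markov Chains

The state space $\mathcal X$ is a Borel subset of $\mathbb R$, countable or not. The chain is given by

$$
X_0=x_0,\qquad X_{t+1}=\varphi_t(X_t,U_{t+1}),
$$

where the $U_t$ are independent and uniform over $(0,1)$. A random initial state can be generated by the first step. We call the chain *monotone* if each $\varphi_t$ is measurable and nondecreasing in both arguments. When $\varphi_t(x,\cdot)$ is the inverse conditional distribution function, this means that $\mathbb P(X_{t+1}\le h\mid X_t=x)$ is nonincreasing in $x$ for every $h$.

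Examples are random walks with arbitrary independent steps, Lindley's recursion with time-dependent input, Galton–Watson processes, and the Geo/Geo/1 queue of [8]. Sending the chain to an absorbing least state when it falls below a barrier preserves monotonicity, so ruin probabilities are covered. Upper tails are obtained by changing $x$ into $-x$ and $U_t$ into $1-U_t$.

We write $I:=(0,1]$ and ignore the null event that an input equals 1. The integral of a function $F$ against a measure $\mu$ is denoted by $\mu F$.

### 2.1 Sudoku Latin Square Sampling

Let $N=p^2$. Let $\sigma_1,\dots,\sigma_p,\sigma'_1,\dots,\sigma'_p$ be uniform random permutations of $\{1,\dots,p\}$, and let $U_{ij},U'_{ij}$ be uniform over $I$, all independent. A *Sudoku sample* of size $N$ consists of the points

$$
W_{ij}:=\Big(\frac{i-1}p+\frac{\sigma_i(j)-1+U_{ij}}N,\ \frac{j-1}p+\frac{\sigma'_j(i)-1+U'_{ij}}N\Big),\qquad 1\le i,j\le p .
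$$

Each $W_{ij}$ is uniform over its own square of side $1/p$. Each interval $((l-1)/N,l/N]$ contains exactly one first coordinate and one second coordinate. This is the design of Tang [23]. In [8], one permutation is shared by all the columns and one by all the rows; our proofs use the independence of the permutations.

Let $V_l$ be the second coordinate of the point whose first coordinate lies in $((l-1)/N,l/N]$. For a bounded measurable $F$ on $I^2$ we define two estimators of its integral:

$$
T(F):=\frac1N\sum_{i,j}F(W_{ij}),\qquad \overline T(F):=\int_0^1F(r,V_{\lceil Nr\rceil})\,dr .
$$

The second replaces each point by a horizontal segment. A Sudoku sample of a rectangle is obtained by rescaling the coordinates.

### 2.2 The Weighted Array

Fix an integer $L\ge2$ and a number $N$ that is a power of 4. Put $\eta:=2^{-L}$ and $K:=(L+1)N$. We divide $I$ into the *bands*

$$
B_a:=(2^{-a},2^{1-a}]\quad(1\le a\le L),\qquad B_{L+1}:=(0,\eta],
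$$

and denote the length of $B_a$ by $\beta_a$. Comparison with a geometric series gives

$$
\sum_{b\ge a}\sqrt{\beta_b}\le\tfrac72\sqrt{\beta_a}. \tag{2}
$$

Each band is divided into $N$ equal *cells*. We number the cells $I_1,\dots,I_K$ from left to right and let $w_k$ be the length of $I_k$.

At step $t$ the array consists of $K$ particles with states $x_1\le\dots\le x_K$. The distribution of $X_t$ is approximated by

$$
\widehat\mu_t:=\sum_{k=1}^Kw_k\delta_{x_k}.
$$

The weights never change. The quantile function of the array is $Q(r):=x_k$ for $r\in I_k$. At step 0 all the states are equal to $x_0$.

### 2.3 The Transition

Write $\varphi=\varphi_t$. A point $(r,v)$ of the unit square represents the move from $Q(r)$ to $\varphi(Q(r),v)$. The square is divided into the *blocks* $B_{ab}:=B_a\times B_b$, of area $\beta_{ab}:=\beta_a\beta_b$. The transition from $t$ to $t+1$ has four stages, and all the samples in it are drawn independently.

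**(S1) Allocation.** For $a,b\le L$, compute the state $\zeta_{ab}:=\varphi(Q(2^{-a}),2^{-b})$ at the lower left corner of $B_{ab}$. Put $\zeta_{ab}:=-\infty$ if $a$ or $b$ equals $L+1$. Let

$$
\Gamma_{ab}:=\sum_{(a',b'):\,\zeta_{a'b'}\le\zeta_{ab}}\beta_{a'b'},\qquad
\rho_{ab}:=\min\Big\{1,\max\Big(\frac{\beta_{ab}}{\Gamma_{ab}},4\sqrt{\beta_b}\Big)\Big\}.
$$

For $b\ge2$, let $N_{ab}$ be the smallest of the numbers $1,4,16,\dots$ that is at least $N\rho_{ab}$. It divides $N$.

**(S2) Small inputs.** In each block $B_{ab}$ with $b\ge2$, draw a Sudoku sample of size $N_{ab}$. A point $(r,v)$ with $r\in I_k$ creates a *child* of particle $k$, with input $v$, state $\varphi(x_k,v)$ and weight $\beta_{ab}/N_{ab}$. Let $w'_k$ be $w_k$ minus the weights of the children of $k$ created in this stage. The $w'_k$ of band $a$ add up to $\beta_a/2$.

**(S3) Remaining inputs.** For each band $a$, divide $I$ into $N$ consecutive intervals, one for each particle of the band in order, with lengths $2w'_k/\beta_a$. Draw a Sudoku sample of size $N$ in $I\times B_1$. If the interval of particle $k$ meets $((l-1)/N,l/N]$ in a set of length $s>0$, create a child of $k$ with input $V_l$, state $\varphi(x_k,V_l)$ and weight $s\beta_a/2$. These children are said to belong to the block $B_{a1}$.

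**(S4) Resampling.** Sort all the children by state, and let $\widetilde Q$ be the quantile function of their weighted distribution. The new states are $\widetilde Q(R_1)\le\dots\le\widetilde Q(R_K)$, where the $R_k$ are independent and $R_k$ is uniform over $I_k$.

## 3 Convergence Analysis

We first give the properties of one Sudoku sample, then those of one transition, and finally the bound for any number of steps. The proofs of Lemmas 1 and 3 are postponed to Sect. 5.

### 3.1 One Step

The first lemma is in the spirit of Owen's bound for Latin hypercube sampling [21].

**Lemma 1.** *Let $F$ be bounded and measurable on $I^2$. The estimators $T(F)$ and $\overline T(F)$ are unbiased and have the following properties.*

1. *For any bounded measurable function $\alpha$ of the first coordinate only,*
$$
\operatorname{Var}T(F)\le\frac2N\int_{I^2}F^2,\qquad \operatorname{Var}\overline T(F)\le\frac2N\int_{I^2}(F-\alpha)^2 .
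$$
2. *If $F$ is nonincreasing in each coordinate and $0\le F\le y$, then both variances are at most $y^2N^{-3/2}$.*

In the next two lemmas the array at step $t$ is fixed.

**Lemma 2.** *The transition has the following properties.*

1. *All the $w'_k$ are positive. The children of particle $k$ have total weight $w_k$, and those of block $B_{ab}$ have total weight $\beta_{ab}$.*
2. *It uses at most $34K+2(L+1)^2$ evaluations of $\varphi$.*
3. *For any bounded measurable $H$,*
$$
\mathbb E\sum_{\text{children}}\text{weight}\times H(\text{parent},\text{input})=\sum_{k=1}^Kw_k\int_0^1H(k,v)\,dv. \tag{3}
$$
*Consequently, $\mathbb E[\widehat\mu_{t+1}F]=\int_{I^2}F(\varphi(Q(r),v))\,dr\,dv$ for any bounded measurable $F$.*

*Proof.*

1. Since $N_{ab}$ divides $N$, the Latin property shows that in (S2) a particle $k$ of band $a$ has at most one child in each block. The weight of this child is at most $w_k\beta_b/\rho_{ab}\le w_k(\beta_b+\sqrt{\beta_b}/4)$. By (2), the sum over $b\ge2$ is at most $w_k(1/2+7/16)<w_k$. The two totals follow from the construction.

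2. Arrange the blocks by increasing $\zeta_{ab}$ and give them consecutive subintervals of $I$ of lengths $\beta_{ab}$. For $s$ in the interval of $B_{ab}$ we have $\Gamma_{ab}\ge\max(s,\eta)$. Hence
$$
\sum_{a,b}\frac{\beta_{ab}}{\Gamma_{ab}}\le\int_0^1\frac{ds}{\max(s,\eta)}\le L+1 .
$$
With (2) this gives $\sum_a\sum_{b\ge2}\rho_{ab}\le8(L+1)$. As $N_{ab}\le1+4N\rho_{ab}$, stage (S2) uses at most $L(L+1)+32K$ evaluations. Stage (S1) uses $L^2$, and (S3) uses at most $2N$ per band.

3. By Lemma 1, the children of (S2) contribute $\sum_kw_k\int_0^{1/2}H(k,v)\,dv$ on average. In particular $\mathbb E[w'_k]=w_k/2$. Given (S2), the children of (S3) contribute $\sum_k2w'_k\int_{1/2}^1H(k,v)\,dv$ on average. This proves (3). Finally, the mean of $\widehat\mu_{t+1}F$ given the children is $\int_0^1F(\widetilde Q(r))\,dr$. □

For $s,s'\ge0$ we put $d(s,s'):=(\sqrt s-\sqrt{s'})^2$, so that

$$
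(s-s')^2\le2(s+s')\,d(s,s'). \tag{4}
$$

**Lemma 3.** *Let $u:\mathcal X\to[0,1]$ be nonincreasing, and define*

$$
g(r,v):=u(\varphi(Q(r),v)),\quad f(r):=\int_0^1g(r,v)\,dv,\quad Z:=\int_0^1f,\quad D:=\int_{I^2}d(g,f).
$$

*Then, for any $z\ge\max(Z,\eta)$,*

$$
\operatorname{Var}(\widehat\mu_{t+1}u)\le\min\Big\{\frac{120\,zD}N,\ \frac{600\sqrt{L+1}\,z^2}{N^{3/2}}\Big\}.
$$

The first bound vanishes when the input has no influence on the value of $u$. This is what prevents the resampling errors from accumulating.

### 3.2 Any Number of Steps

**Theorem 1.** *Let the chain be monotone, and suppose that $N\ge1000(L+1)$, that is, $K\ge1000(L+1)^2$. Each step uses at most $35K$ evaluations of the transition function. For any $n$ and any nonincreasing cost function $c:\mathcal X\to[0,1]$, the estimator $\widehat\mu_nc$ of $\gamma:=\mathbb E[c(X_n)]$ is unbiased. If $\gamma\ge2^{-L}$, then*

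$$
\frac{\operatorname{Var}(\widehat\mu_nc)}{\gamma^2}\le2400\min\Big\{\frac{1+\ln(1/\gamma)}N,\ \frac{n\sqrt{L+1}}{N^{3/2}}\Big\}.
$$

*In particular, (1) holds.*

*Proof.* The number of evaluations is given by Lemma 2. Define $u_n:=c$ and $u_t(x):=\int_0^1u_{t+1}(\varphi_t(x,v))\,dv$. These functions are nonincreasing, with values in $[0,1]$. Let $\mathcal F_t$ be the history of the simulation up to step $t$. By Lemma 2, $Z_t:=\widehat\mu_tu_t$ is a martingale with $Z_0=\gamma$ and $Z_n=\widehat\mu_nc$. This proves unbiasedness.

Put $z_t:=\max(Z_t,\gamma)$, $\Lambda:=1+\ln(1/\gamma)$ and $V:=\operatorname{Var}Z_n$. Then

$$
\mathbb E[z_t^2]\le2\gamma^2+V,\qquad 0\le t\le n. \tag{5}
$$

Let $D_t$ be the quantity $D$ of Lemma 3 for $u=u_{t+1}$. Martingale increments are orthogonal, so

$$
V\le\frac{120}N\,\mathbb E\sum_{t<n}z_tD_t. \tag{6}
$$

We bound the sum with an entropy. Let $\psi(s):=s\ln(1/s)$, with $\psi(0)=0$, and $\Psi_t:=\widehat\mu_t(\psi\circ u_t)\ge0$. We use the notation of Lemma 3, in which $f=u_t\circ Q$. Lemma 2 and the inequality $\ln x\ge2(1-x^{-1/2})$ give

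$$
\Psi_t-\mathbb E[\Psi_{t+1}\mid\mathcal F_t]=\int_{I^2}g\ln\frac gf\ \ge\ 2\int_{I^2}\big(g-\sqrt{gf}\big)=D_t .
$$

We sum over $t\ge s$ and apply Jensen's inequality:

$$
\mathbb E\Big[\sum_{s\le t<n}D_t\Bigm|\mathcal F_s\Big]\le\Psi_s\le\psi(Z_s)\le\Lambda z_s. \tag{7}
$$

The last inequality is clear if $Z_s\ge\gamma$. Otherwise it holds because $x+\psi(x)$ increases on $[0,1]$.

Let $z^*_t:=\max_{s\le t}z_s$ and $z^*_{-1}:=0$. We use summation by parts, then (7), then Doob's inequality for the submartingale $z_t$:

$$
\mathbb E\sum_{t<n}z_tD_t\le\mathbb E\sum_{s<n}(z^*_s-z^*_{s-1})\sum_{s\le t<n}D_t\le\Lambda\,\mathbb E[(z^*_n)^2]\le4\Lambda\,\mathbb E[z_n^2].
$$

With (5) and (6), this yields $V\le480(\Lambda/N)(2\gamma^2+V)$. Since $\Lambda\le L+1\le N/1000$, we obtain $V\le2000\Lambda\gamma^2/N\le2\gamma^2$, which gives the first bound.

Now (5) gives $\mathbb E[z_t^2]\le4\gamma^2$. The second bound follows by summing the second estimate of Lemma 3 over the $n$ steps. □

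*Remark 1.* Besides the evaluations, a step needs $\mathcal O(K\log K)$ arithmetic operations, comparisons and random draws. The memory is $\mathcal O(K)$. A relative root mean square error $\varepsilon\le1$ is thus obtained with $\mathcal O(L^2\varepsilon^{-2})$ particles for every horizon, and in particular for arbitrarily fine monotone time discretizations.

*Remark 2.* The method also samples trajectories conditioned on $\{X_n\le h\}$. Let each particle carry its ancestral path. By (3), the weighted paths are unbiased for the law of the trajectory. Choose a final particle with $x_k\le h$, with probability proportional to $w_k$, or any particle if there is none. Let $\widehat\nu$ be the law of the chosen path given the simulation. The exact conditional law is $\mathbb E[(Z_n/\gamma)\widehat\nu]$. Its total variation distance from $\mathbb E[\widehat\nu]$ is therefore at most $\mathbb E|Z_n/\gamma-1|$, which is bounded by the square root of the right side of (1).

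*Remark 3.* Monotonicity cannot be replaced by the bounded variation hypothesis of [8]. Let $X_1$ be uniform over $2^{L-2}$ states. Let $X_2=1$, except that from one unknown state the chain moves to 0 with probability either $1/4$ or $1/2$. The conditional distribution functions have total variation at most 1 in the current state. Yet to tell whether $\mathbb P(X_2\le0)$ is $2^{-L}$ or $2^{1-L}$, one must find the unknown state, which takes of the order of $2^L$ evaluations.

## 4 Worst-Case Examples

We now consider all randomized algorithms that access a monotone chain on $\mathbb Z$ only by evaluating $\varphi_t(x,v)$. The arguments $(t,x,v)$ may be chosen adaptively and in any order, and all other work is free. For every chain, the expected number of evaluations must be at most $nK$. The algorithm returns an estimate $A_h$ of $\gamma_h:=\mathbb P(X_n\le h)$ for each $h$, possibly with bias. Let

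$$
\mathcal E(n,L,K):=\inf_{\text{algorithms}}\ \sup_{\text{chains}}\ \sup_{h:\,\gamma_h\ge2^{-L}}\mathbb E\big[(A_h/\gamma_h-1)^2\big].
$$

Apply Theorem 1 with the largest admissible $N$ such that $35(L+1)N\le K$. It shows that $\mathcal E(n,L,K)\le CL^2\min\{K^{-1},nK^{-3/2}\}$ for $K\ge CL^2$, where $C$ is an absolute constant.

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ such that, for $L\ge4$ and $K\ge L^2$:*

1. *if $n\ge2$, then*
$$
\mathcal E(n,L,K)\ge c_0\,\frac{L^2}{(nK)^{3/2}};
$$
2. *if $n\ge C_0K^2$, then*
$$
\mathcal E(n,L,K)\ge c_0\,\frac{L^2}{K\ln L}.
$$

We follow Bakhvalov's principle (see [20]) and average over chains that depend on independent uniform signs $\omega_e\in\{-1,1\}$. The two families are described here and analyzed in Sect. 5.

### 4.1 Two Geometric Steps

Let $p\ge1$ be an integer, $\theta:=2^{-1/p}$ and $J(v):=\lfloor\ln v/\ln\theta\rfloor$. For uniform $U$ we have $\mathbb P(J(U)\ge j)=\theta^j$. Define

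$$
\varphi_0(x,v):=-J(v),\qquad \varphi_1(x,v):=-\Big(i+j+\frac{1+\omega_{ij}}2\Big),\quad\text{where } i=\max(-x,0),\ j=J(v).
$$

The later steps leave the state unchanged. The chain is monotone for every choice of signs.

### 4.2 A Walker in a Random Medium

The building block is a *trial*, a variant of the redistribution model of [15]. Let $m\ge4$ be even, $\delta:=2^{-13}$ and $s_j:=\sin(\pi j/m)$. We have $s_1\sum_{j\text{ odd},\,0<j<m}s_j=1$. A trial has three parts.

- The walker is placed uniformly on the sites $1,\dots,m$.
- There are $m^2$ sweeps, numbered $t=0,\dots,m^2-1$. In sweep $t$, each pair of sites $\{j,j+1\}$ with $j+t$ even is updated. A walker in this pair moves to $j+1$ with probability $\frac12+\delta\omega_{tj}$, and to $j$ otherwise.
- From its final site $x$, the walker succeeds with probability $\frac14+\frac12s_1\sum_{j\text{ odd},\,0<j<x}s_j$.

A trial has at most $m^3$ signs. Its success probability $q$ is a function of these signs, with values in $[1/4,3/4]$.

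**Lemma 4.** *We have $q=\frac12+\sum_e\lambda_e\omega_e+\varrho$, where the $\lambda_e$ are constants and*

$$
0\le\lambda_e\le\frac{\pi\delta}{m^2},\qquad\sum_e\lambda_e\ge2^{-9}\delta m,\qquad\mathbb E[\varrho]=0,\qquad\|\varrho\|_2\le\frac{2^{-10}\delta}{\sqrt m}.
$$

*In particular, $\mathbb E[q]=1/2$ and $\operatorname{Var}q\le1/(4m)$.*

We now arrange many trials in parallel and in series. Put

$$
R:=\lfloor L/4\rfloor,\qquad \ell:=\lfloor L/(2\log_2L)\rfloor .
$$

There are *lanes* $0,\dots,\ell$, each with $m$ sites. The first step chooses a lane so that $\mathbb P(\text{lane}\ge i)=L^{-i}$ for $i\le\ell$. Then come $R$ rounds. In round $k$, a walker in lane $i\ge1$ undergoes a trial with its own signs, whose success probability we call $q_{ki}$. It goes to site 1 of lane $i$ if it succeeds and to site 1 of lane $i-1$ if it fails. In lane 0 nothing moves.

To fill a horizon $n\ge2Rm^2$, we let each sweep last $\tau:=\lfloor n/(2Rm^2)\rfloor$ steps. Each pair is updated at just one of these steps, and its sites stay in place at the others. The update times are independent and uniform. Like the signs, they are part of the unknown chain. The pairs of a sweep are disjoint, so these times do not affect $q_{ki}$. The construction takes $1+R(m^2\tau+2)\le n$ steps, and the remaining steps leave the state unchanged. Note that $n\le4Rm^2\tau$.

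We order the states (lane, site) lexicographically and identify them with an interval of $\mathbb Z$. Integers outside this interval are treated as its nearest endpoint. Every step is stochastically monotone, and we take for $\varphi_t$ its inverse distribution function.

## 5 The Proofs

### 5.1 Proof of Lemma 1

*Proof.* The estimator $T(F)$ is unbiased because each $W_{ij}$ is uniform over its square. We show that

$$
\operatorname{Var}T(F)\le\frac2{N^2}\sum_{i,j}\operatorname{Var}F(W_{ij}). \tag{8}
$$

This is trivial for $p=1$, so let $p\ge2$.

Let $Y_1,\dots,Y_p$ be a stratified sample of an interval, with $p$ equal strata, listed in uniformly random order. Let $F_1,\dots,F_p$ be centered functions, and let $a_{jl}$ be the mean of $F_j$ over stratum $l$. Since $\sum_la_{jl}=0$,

$$
\sum_{j\ne j'}\mathbb E[F_j(Y_j)F_{j'}(Y_{j'})]=-\frac1{p(p-1)}\sum_l\sum_{j\ne j'}a_{jl}a_{j'l}\le\frac1{p(p-1)}\sum_{j,l}a_{jl}^2 .
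$$

The right side is at most $\frac1{p-1}\sum_j\operatorname{Var}F_j(Y_j)$. Hence $\operatorname{Var}\sum_jF_j(Y_j)\le2\sum_j\operatorname{Var}F_j(Y_j)$.

In a Sudoku sample, the first coordinates in a column form such a list, and so do the second coordinates in a row. These $2p$ lists are independent. Condition on all the second coordinates $W^{(2)}_{ij}$. Applying the inequality to the columns, we see that the mean conditional variance of $NT(F)$ is at most $2\sum_{i,j}\mathbb E\operatorname{Var}(F(W_{ij})\mid W^{(2)}_{ij})$. Applying it to the rows, we see that the variance of the conditional mean is at most $2\sum_{i,j}\operatorname{Var}\mathbb E[F(W_{ij})\mid W^{(2)}_{ij}]$. Adding the two gives (8).

The estimator $\overline T(F)$ is obtained from $T(F)$ by integrating out the $U_{ij}$. It is therefore unbiased, and its variance is not larger.

1. The bound for $T$ follows from (8). Since $\overline T(\alpha)$ is constant, $\operatorname{Var}\overline T(F)=\operatorname{Var}\overline T(F-\alpha)\le\operatorname{Var}T(F-\alpha)$.

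2. The squares form $2p-1$ diagonals parallel to $(1,1)$. Along each diagonal the oscillations of $F$ add up to at most $y$. A variance is at most a quarter of the squared oscillation, so the sum in (8) is at most $py^2/2$. □

### 5.2 Proof of Lemma 3

*Proof.*

**a. Consequences of monotonicity.** The function $f$ is nonincreasing, so $rf(r)\le Z$. For the last band we use $f\le1$ instead. This gives

$$
\beta_af\le z\quad\text{on }B_a. \tag{9}
$$

Put $y_{ab}:=u(\zeta_{ab})$, with $u(-\infty):=1$. Then $g\le y_{ab}$ on $B_{ab}$. If $a,b\le L$, we also have $g\ge y_{ab}$ on $B_{a+1,b+1}$, whose area is at least $\beta_{ab}/4$. The blocks with $a$ or $b$ equal to $L+1$ have total area at most $2\eta$. Therefore

$$
\sum_{a,b}\beta_{ab}y_{ab}\le4Z+2\eta\le6z,\qquad\text{and}\qquad\Gamma_{ab}y_{ab}\le6z. \tag{10}
$$

The second inequality follows from the first, because every block counted in $\Gamma_{ab}$ has $y_{a'b'}\ge y_{ab}$.

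We also need the bound

$$
\sum_{a,b}\beta_{ab}^{1/2}\,\Gamma_{ab}^{3/2}\,y_{ab}^2\le126\sqrt{L+1}\,z^2. \tag{11}
$$

Let $A(s)$ be the total area of the blocks with $y_{ab}>s$. Each of these blocks has $\Gamma_{ab}\le A(s)$. We apply (2) for each fixed $a$, and then the Cauchy–Schwarz inequality in $a$:

$$
\sum_{y_{ab}>s}\beta_{ab}^{1/2}\le\tfrac72\sqrt{(L+1)A(s)} .
$$

Write $y_{ab}=\int_0^11_{\{y_{ab}>s\}}\,ds$. By Minkowski's inequality, the left side of (11) is at most $\frac72\sqrt{L+1}\,\big(\int_0^1A(s)\,ds\big)^2$. The integral equals $\sum\beta_{ab}y_{ab}$, so (11) follows from (10).

By successive conditioning, $\operatorname{Var}(\widehat\mu_{t+1}u)=\mathcal V_2+\mathcal V_3+\mathcal V_4$. Here $\mathcal V_i$ is the mean square change of the conditional expectation of $\widehat\mu_{t+1}u$ during stage (S$i$).

**b. Stage (S2).** Let $\bar g(r):=2\int_{1/2}^1g(r,v)\,dv$. Weight that stays with its parent during (S2) has conditional mean value $\bar g$. After (S2) the conditional expectation is thus

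$$
\int_0^1\bar g+\sum_a\sum_{b\ge2}\beta_{ab}\,T_{ab}(g-\bar g),
$$

where $T_{ab}$ is the average over the sample of $B_{ab}$. On these blocks $0\le\bar g\le g\le y_{ab}$. Moreover $N_{ab}\ge N\beta_{ab}/\Gamma_{ab}$. Lemma 1, (4) and (10) give

$$
\mathcal V_2\le\sum_a\sum_{b\ge2}\frac{2\Gamma_{ab}}N\int_{B_{ab}}(g-\bar g)^2\le\frac{48z}N\int_{\{v\le1/2\}}d(g,\bar g).
$$

We have $d(g,\bar g)\le2d(g,f)+2d(\bar g,f)$. By convexity of $d(\cdot,f)$, we also have $d(\bar g,f)\le2\int_{1/2}^1d(g,f)\,dv$. Hence the last integral is at most $2D$, and

$$
\mathcal V_2\le96\,zD/N .
$$

Next, both $g$ and $\bar g$ are nonincreasing in each coordinate. Part 2 of Lemma 1 and (11) give

$$
\mathcal V_2\le\sum_a\sum_{b\ge2}\frac{4\beta_{ab}^2y_{ab}^2}{N_{ab}^{3/2}}\le\frac{504\sqrt{L+1}\,z^2}{N^{3/2}} .
$$

**c. Stage (S3).** Condition on (S2). For band $a$, let $Q_a$ be the nondecreasing function on $I$ equal to $x_k$ on the interval given to particle $k$ in (S3). Put

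$$
g_a(r,v):=u(\varphi(Q_a(r),v)),\qquad f_a(r):=\int_0^1g_a(r,v)\,dv .
$$

The children of $B_{a1}$ contribute $(\beta_a/2)\overline T(g_a)$, where $\overline T$ is taken on $I\times B_1$. For $v>1/2$, monotonicity gives $g_a\le2f_a$. Hence $(\beta_a/2)(g_a+f_a)\le3z/2$ by (9). By Lemma 1 with $\alpha=f_a$ and by (4), the variance of this contribution is at most

$$
\frac{6z}N\sum_{k:\,I_k\subset B_a}2w'_k\int_{1/2}^1d\big(g(r_k,v),f(r_k)\big)\,dv ,
$$

where $r_k$ is any point of $I_k$. The bands are sampled independently and $\mathbb E[2w'_k]=w_k$, so

$$
\mathcal V_3\le6\,zD/N .
$$

Also, $g_a\le y_{a1}$ on $I\times B_1$. Part 2 of Lemma 1 and (10) give $\mathcal V_3\le N^{-3/2}\sum_a(\beta_{a1}y_{a1})^2\le36z^2N^{-3/2}$.

**d. Stage (S4).** Condition on the children and put $\tilde f:=u\circ\widetilde Q$, a nonincreasing function. The children of $B_{ab}$ have total weight $\beta_{ab}$ and values at most $y_{ab}$. So $\int\tilde f\le6z$ by (10), and, as in (9), $\beta_a\tilde f\le6z$ on $B_a$.

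The function $f$ is constant on each cell. By (4) and (9), the conditional variance satisfies

$$
\sum_kw_k^2\operatorname{Var}\tilde f(R_k)\le\sum_kw_k\int_{I_k}(\tilde f-f)^2\le\frac{14z}N\int_0^1d(\tilde f,f). \tag{12}
$$

We now use the Hardy–Littlewood rearrangement inequality [13, Chap. X]. Let $Y_1,Y_2$ be bounded non-negative random variables, and let $Y_1^*,Y_2^*$ be nonincreasing functions on $I$ with the same respective distributions. Then $\mathbb E[Y_1Y_2]\le\int_0^1Y_1^*Y_2^*$.

Choose a child according to its weight, and call its parent $k$ and its input $v$. The variable $g(r_k,v)$ has the distribution of $\tilde f$. Since the children of $k$ have total weight exactly $w_k$, the variable $f(r_k)$ has the distribution of $f$. Both $\tilde f$ and $f$ are nonincreasing. The rearrangement inequality, applied to the square roots, gives

$$
\int_0^1d(\tilde f,f)\le\sum_{\text{children}}\text{weight}\times d\big(g(r_k,v),f(r_k)\big).
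$$

By (3), the right side has expectation $D$. Hence (12) yields

$$
\mathcal V_4\le14\,zD/N .
$$

For the other bound, the oscillations of $\tilde f$ over the cells of $B_a$ add up to at most $\sup_{B_a}\tilde f$. The product $\beta_a\sup_{B_a}\tilde f$ is at most $2\int_{B_{a+1}}\tilde f$ if $a\le L$, and at most $\eta$ if $a=L+1$. These products add up to at most $13z$, so $\mathcal V_4\le(13z)^2/(4N^2)\le43z^2N^{-2}$.

The lemma follows, since $96+6+14\le120$ and $504+36+43\le600$. □

### 5.3 Proof of Lemma 4

*Proof.* Let $\nu_t(x)$ be the probability, given the signs, that the walker is at site $x$ after $t$ sweeps. Clearly $\mathbb E[\nu_t(x)]=1/m$. We claim that

$$
m^2\,\mathbb E[\nu_t(x)\nu_t(x')]\le1\quad(x\ne x'),\qquad m^2\,\mathbb E[\nu_t(x)^2]\le\frac{1+4\delta^2}{1-4\delta^2}. \tag{13}
$$

This holds for $t=0$. Suppose that it holds at $t$. For an update $e=(t,j)$, put $\xi_e:=\frac m2(\nu_t(j)+\nu_t(j+1))$. Then $\mathbb E[\xi_e]=1$ and $\mathbb E[\xi_e^2]\le1/(1-4\delta^2)$. The new probabilities of the two sites are $(1\mp2\delta\omega_e)\xi_e/m$, which gives (13) at $t+1$ inside a pair. For two distinct sites that do not form a pair, the new mixed moment is an average of old mixed moments of distinct sites. Unpaired sites do not change. This proves (13), and it shows that $\operatorname{Var}\xi_e\le5\delta^2$.

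Let $\Delta_t(j):=\sum_{x>j}\nu_t(x)-(1-j/m)$ for $0\le j\le m$. It vanishes for $t=0$ and for $j\in\{0,m\}$. For an update $e=(t,j)$,

$$
\Delta_{t+1}(j)=\tfrac12\big(\Delta_t(j-1)+\Delta_t(j+1)\big)+\frac{2\delta}m\,\omega_e\xi_e .
$$

Put $\Sigma_t:=\sum_{j+t\text{ odd}}s_j\Delta_t(j)$. Since $s_0=s_m=0$ and $s_{j-1}+s_{j+1}=2\cos(\pi/m)s_j$,

$$
\Sigma_{t+1}=\cos(\pi/m)\,\Sigma_t+\frac{2\delta}m\sum_{0<j<m,\ j+t\text{ even}}s_j\,\omega_{tj}\,\xi_{tj}.
$$

The symmetry $s_j=s_{m-j}$ gives $q=\frac12+\frac12s_1\Sigma_{m^2}$. Therefore

$$
q=\frac12+\sum_e\lambda_e\omega_e\xi_e,\qquad\lambda_{tj}:=\frac{\delta s_1s_j}m\big(\cos(\pi/m)\big)^{m^2-1-t}.
$$

The upper bound on $\lambda_e$ follows from $s_1\le\pi/m$. The function $x^{-2}\ln\cos x$ decreases on $(0,\pi/2)$, so $(\cos(\pi/m))^{m^2}\ge2^{-8}$ for $m\ge4$. Each of the $m^2/2$ odd sweeps thus contributes at least $2^{-8}\delta/m$ to $\sum_e\lambda_e$.

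Finally, let $\varrho:=\sum_e\lambda_e\omega_e(\xi_e-1)$. Each $\xi_e$ depends only on earlier sweeps, so the terms are centered and orthogonal. Hence $\|\varrho\|_2\le\sqrt5\,\pi\delta^2m^{-1/2}\le2^{-10}\delta m^{-1/2}$, and $\|q-\frac12\|_2\le(\pi+1)\delta m^{-1/2}$. □

### 5.4 Proof of Theorem 2

*Proof.* Fix an algorithm, and let $\varepsilon^2$ be its worst-case relative mean square error, which we may assume finite. Expectations are now taken over both the chain and the algorithm. If $\gamma_h\ge2^{-L}$ for every chain of the family, then

$$
\mathbb E[(A_h-\gamma_h)^2]\le\varepsilon^2\,\mathbb E[\gamma_h^2]. \tag{14}
$$

In both families an evaluation involves at most one sign, and we say that it *opens* this sign. Let $\chi_e$ be the indicator that $\omega_e$ is never opened. When $\chi_e=1$, changing $\omega_e$ into $-\omega_e$ does not change the run of the algorithm. Therefore

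$$
\mathbb E[\chi_e\omega_eY]=0 \tag{15}
$$

for every integrable $Y$ that is a function of the run and of the random data other than $\omega_e$.

**1.** Take the chains of Sect. 4.1 with $p:=\lceil2\sqrt{nK}/L\rceil\le3\sqrt{nK}/L$. Let $J,J'$ be independent copies of $J(U)$. For $0\le k<pL$ and $h=-k-1$,

$$
\gamma_h=\mathbb P(J+J'>k)+(1-\theta)^2\theta^k\sum_{i+j=k}\frac{1+\omega_{ij}}2 .
$$

Since $1/(2p)\le1-\theta\le1/p$, we have

$$
2^{-L}\le\theta^{k+1}\le\gamma_h\le\mathbb P(J+J'\ge k)=\theta^k\big(1+k(1-\theta)\big)\le(L+1)\theta^k .
$$

These $pL$ diagonals carry at least $(pL)^2/2$ signs. On average at most $nK\le(pL)^2/4$ of them are opened. So for some $k$, the expected number of unopened signs with $i+j=k$ is at least $pL/4$.

For this $k$, the error $\gamma_h-A_h$ is the sum of $\frac12(1-\theta)^2\theta^k\sum_{i+j=k}\chi_{ij}\omega_{ij}$ and a function of the run. By (15), all the cross terms in its mean square vanish. With (14) we obtain

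$$
\varepsilon^2(L+1)^2\ge\frac{(1-\theta)^4}4\cdot\frac{pL}4\ge\frac L{256p^3}.
$$

The bound on $p$ gives the first assertion.

**2.** Take the chains of Sect. 4.2, where $m$ is the smallest even integer not less than $2^{32}K/\ell$. Then $m\ge L$. Since $R/\ell^2$ is bounded, the condition $n\ge2Rm^2$ holds when $n\ge C_0K^2$, for a suitable absolute $C_0$.

**a. Few signs are opened in some lane.** Let $M_e$ be the number of evaluations made at the two sites of update $e$ during the $\tau$ steps of its sweep. Fix all the random data except the time of this update. Suppose that the algorithm would inspect $j$ distinct steps of the sweep at these sites if it always found them at rest.

The sign is then opened with probability $j/\tau$. For $l\le j$, the $l$-th inspection takes place with probability at least $1-(l-1)/\tau$, so the mean of $M_e$ is at least $j/2$. Thus $\mathbb P(\chi_e=0)\le2\,\mathbb E[M_e]/\tau$. The expected total number of opened signs is at most $2nK/\tau\le8Rm^2K$.

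We can therefore fix a lane $i\ge1$ such that the numbers $O_k$ of signs opened in its $R$ trials satisfy

$$
\frac1R\sum_{k=1}^R\frac{\mathbb E[O_k]}{m^3}\le\frac{8K}{\ell m}\le2^{-29}. \tag{16}
$$

**b. The probability to be estimated.** Let $H_k(j)$ be the probability, for a given chain, that the walker is in a lane $\ge j$ after $k$ rounds. For $1\le j\le\ell$,

$$
H_k(j)=q_{kj}H_{k-1}(j)+(1-q_{kj})H_{k-1}(j+1),\qquad H_k(\ell+1)=0. \tag{17}
$$

Put $\gamma:=H_R(i)$. It is an upper tail probability, and the reflection described in Sect. 2 turns it into some $\gamma_h$. Let $A$ be its estimate. We always have $\gamma\ge4^{-R}L^{-\ell}\ge2^{-L}$.

By (17), for each $k$ we can write $\gamma=a_k+b_kq_{ki}$. Here $a_k$ and $b_k$ do not depend on the signs of trial $(k,i)$, and

$$
b_k=\big(H_{k-1}(i)-H_{k-1}(i+1)\big)\prod_{k'>k}q_{k'i}\ \ge\ \tfrac12L^{-i}\prod_{k'\ne k}q_{k'i}.
$$

The inequality counts only the walkers that start in lane $i$ and stay there.

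Let $\bar\gamma:=2^{-R}L^{-i}$. By Lemma 4, $\|q\|_2=\|1-q\|_2\le\frac12(1+1/L)^{1/2}$. Induction in (17) then gives

$$
\|H_k(j)\|_2\le2^{-k}L^{-j}(1+1/L)^{3k/2}.
$$

Since $(1+1/L)^{3R/2}\le3/2$ and the trials are independent,

$$
\mathbb E[b_k]\ge\bar\gamma,\qquad\|b_k\|_2\le3\bar\gamma,\qquad\|\gamma\|_2\le\tfrac32\bar\gamma. \tag{18}
$$

**c. Correlation with the unopened signs.** Let $\Omega_k:=\sum_e\chi_e\omega_e$, where the sum is over the signs of trial $(k,i)$, and let $\Omega:=\sum_k\Omega_k$. By (15),

$$
\mathbb E[A\Omega]=0,\qquad\mathbb E[\Omega^2]\le Rm^3. \tag{19}
$$

Let $\mathbb E_k$ be the expectation over the signs of trial $(k,i)$, with all other random data fixed. Again by (15), $\mathbb E_k[\Omega_k]=0$, $\mathbb E_k[\Omega_k^2]\le m^3$ and $\mathbb E_k[\omega_e\Omega_k]=\mathbb E_k[\chi_e]$. Lemma 4 and the Cauchy–Schwarz inequality give

$$
\mathbb E_k[q_{ki}\Omega_k]\ge\sum_e\lambda_e\mathbb E_k[\chi_e]-m^{3/2}\|\varrho\|_2\ge\delta m\Big(2^{-10}-\frac{\pi\,\mathbb E_k[O_k]}{m^3}\Big).
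$$

We multiply by $b_k\ge0$ and take expectations. Using (18) and $O_k\le m^3$, we find

$$
\mathbb E[\gamma\Omega_k]\ge\delta m\bar\gamma\Big(2^{-10}-3\pi\sqrt{\mathbb E[O_k]/m^3}\Big).
$$

We sum over $k$ and use (16) with the concavity of the square root. Since $3\pi\,2^{-29/2}\le2^{-11}$, this gives $\mathbb E[\gamma\Omega]\ge2^{-11}\delta mR\bar\gamma$. By (14), (18) and (19),

$$
\tfrac32\,\varepsilon\bar\gamma\ \ge\ \|\gamma-A\|_2\ \ge\ \frac{\mathbb E[(\gamma-A)\Omega]}{\sqrt{Rm^3}}\ \ge\ 2^{-11}\delta\bar\gamma\sqrt{R/m}.
$$

Thus $\varepsilon^2$ is at least a constant multiple of $R/m\ge2^{-33}R\ell/K$. As $R\ell$ is at least a constant multiple of $L^2/\ln L$, the second assertion follows. □

## 6 Conclusion

For a monotone chain with real states that is simulated by inversion, a sorted array with geometric weights estimates all the tail probabilities down to $2^{-L}$, at all times, without an importance function. Once $K$ exceeds a constant multiple of $L^2$, the relative variance is $\mathcal O(L^2\min\{K^{-1},nK^{-3/2}\})$. The two features of the Sudoku design have separate roles. Stratification in squares gives the exponent $3/2$. The Latin property lets each particle pass on exactly its own weight, which gives uniformity in time.

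Among algorithms that estimate the whole tail from evaluations of the transition functions, the bound is optimal in $K$ and $L$ for each fixed horizon $n\ge2$. For long horizons it is optimal up to a factor $\log L$. We have not closed this gap, nor determined the optimal dependence on $n$ between the two regimes. The constants were not optimized, and we report no numerical experiments. It would be useful to know which multi-dimensional chains admit a similar bound; Markov-modulated queues are a natural first case.
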